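# Fair Division Among Small Groups Beyond Additive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible goods are divided among $n$ groups whose members share their group's bundle. For additive valuations, everyone can be guaranteed proportionality up to a number of goods that depends on the group size but not on $n$. We show that such guarantees do not require additivity.

For any number of groups of at most $k$ agents with subadditive valuations, some allocation is proportional up to $O(k)$ goods. For arbitrary monotone valuations, some allocation is epistemically envy-free up to $O(k)$ goods. In both cases, there are even $n$ such allocations that together give every group every good exactly once. If $n$ is a prime power, $3i-1$ goods suffice for the $i$-th member of each group. The proof is topological and does not give an efficient algorithm.

Ordinary envy-freeness admits no such guarantee, even for one partner per couple. For $n$ couples with binary additive valuations, guaranteeing EF$a$ to the first partners and PROP$b$ to the second requires $a+b=\Omega(\sqrt n)$. This answers a question of Gölz and Yaghoubizade.

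## 1 Introduction

Seven research teams share a telescope and must divide next year's nights. Each team has two astronomers, who both use all the data it collects. Their wishes differ, and they cannot be described by a value for each night. Ines follows a variable star and needs long runs of consecutive nights. Her colleague Jonas needs one moonless night per season and has little use for a second. What can we promise to all fourteen astronomers, and must the promise weaken as more teams join?

For additive valuations, Gölz and Yaghoubizade [GY26] show that it need not. For any number $n$ of groups, they find an allocation in which the $i$-th member of each group is *proportional up to $i$ goods* (PROP$i$): with $i$ more goods, her group's bundle would be worth a $1/n$ fraction of the whole to her. Their proof rounds a linear program with one constraint per agent, so it does not apply to Ines.

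Much less is known beyond additive valuations. Two couples can always be made *envy-free up to one good* (EF1) [BLL+23]. For many groups, the available bounds grow with the total number of agents and require $n$ to be a prime power [DF25, HMMS25]. We therefore ask:

> *Can the members of small groups be given a fairness guarantee that does not depend on the number of groups, when valuations are not additive?*

The guarantee must be chosen with care. Envy of $\Omega(\sqrt n)$ goods can be unavoidable among $n$ additive couples [Dup26], and proportionality is out of reach when goods are strong complements. We use proportionality for subadditive valuations. For general monotone valuations, we use *epistemic* envy-freeness [ABC+18, CGR+23], which asks that the goods outside an agent's bundle could be divided among the other groups without making her envious.

### 1.1 Our Techniques and Results

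In Section 3, we show that relaxing envy-freeness is necessary even if we only want it for half of the agents. Gölz and Yaghoubizade asked whether one partner in each couple can always be EF1 while the other is PROP1. For large $n$ the answer is no: the two guarantees together must allow $\Omega(\sqrt n)$ goods.

Section 4 contains our main result. For monotone valuations, agent $i$ of each group can be made epistemically envy-free up to $c_i$ goods. For subadditive valuations, she can be made proportional up to $c_i$ goods. We obtain the following bounds.

| Number of groups $n$ | Group sizes | $c_i$ |
|---|---|---|
| prime power | arbitrary | $3i-1$ |
| arbitrary | at most $k$ | $6k+O(\sqrt{k\log k})$ |
| arbitrary | arbitrary | $O_\varepsilon(i^{1+\varepsilon})$ |
| power of two | at most $k$ | $O(\sqrt{k\log k})$ |

Here $k\ge2$ and $\varepsilon>0$. In particular, a constant number of goods suffices for any number of couples. The last row is optimal up to a factor $O(\sqrt{\log k})$, since $\Omega(\sqrt k)$ goods are needed for additive valuations [MM26].

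Our main idea is to look for $n$ fair allocations at once, in which each group receives each good exactly once. This harder problem has a symmetry that a single allocation lacks: the groups are not interchangeable, but the $n$ allocations are. We use this symmetry to apply a Borsuk–Ulam-type theorem to a product of permutohedra. A tight dimension count then shows that each group bears rounding losses only for its own members and those of two neighboring groups.

### 1.2 Related Work

For additive valuations, Manurangsi and Suksompong [MS22] obtain envy-freeness up to $O(\sqrt N)$ goods, where $N$ is the total number of agents. They propose monotone valuations as a direction for future work. Manurangsi and Meka [MM26] show that the optimal proportionality guarantee for groups of equal size $k$ is $\Theta(\sqrt k)$ goods, and Shekhovtsov et al. [SSCK26] nearly settle unequal sizes. Our lower bound combines the complementary partners of Dupré la Tour [Dup26] with the duplicated goods of [MM26].

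Additive proportionality guarantees carry over to fractionally subadditive valuations, since such a valuation dominates an additive one with the same total value. This reduction fails for general subadditive valuations, and it does not preserve epistemic envy-freeness.

The closest non-additive results are by Hollender et al. [HMMS25] and Dupré la Tour and Fujii [DF25]. For a prime power $n$, the latter split the goods into $n$ parts on which each of $N$ Lipschitz set functions varies by $O(\sqrt{N\log(Nn)})$. Applied to the number of goods an agent is missing, this gives PROP-$O(\sqrt{n\log n})$ for $n$ subadditive couples. We replace this bound by a constant and allow every $n$. Our Lemma 6 adapts their rounding method.

We also borrow from the theory of Kneser hypergraphs. Our unavoidable families restate the colorability defect of Dol'nikov and Kříž [Dol88, Kří92]. Labeling partial partitions equivariantly and reducing to prime factors are standard tools there [AFL86, Kří92, Zie02].

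## 2 Preliminaries

There is a finite set $M$ of goods, and there are $n\ge2$ nonempty groups, numbered $1,\dots,n$. The members of each group are ordered arbitrarily, and $(g,i)$ denotes member $i$ of group $g$. Her valuation $u_{gi}:2^M\to\mathbb R_{\ge0}$ is always assumed to be monotone. It is *subadditive* if $u_{gi}(A\cup B)\le u_{gi}(A)+u_{gi}(B)$ for all $A,B$.

An *allocation* is a partition $(B_1,\dots,B_n)$ of $M$. Parts of a partition may be empty. For an integer $c\ge0$ and an agent in group $g$ with valuation $u$, the allocation is

- **EF$c$** if every other bundle $B_h$ contains a set $X$ of at most $c$ goods with $u(B_g)\ge u(B_h\setminus X)$;
- **EEF$c$** (epistemically EF$c$) if some allocation that also gives $B_g$ to group $g$ is EF$c$ for her;
- **PROP$c$** if $u(B_g\cup X)\ge u(M)/n$ for some set $X$ of at most $c$ goods.

For additive valuations, EEF$c$ implies PROP$c$.

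A *rotation* of a set $S$ among $n$ groups is an $n\times n$ array of bundles $B_g^j$, indexed by groups $g$ and *rounds* $j$, in which every row and every column is a partition of $S$. Thus each round is an allocation, and each group receives each good in exactly one round.

**Unavoidable families.** We describe an agent by the bundles she accepts. Throughout, a *family* is a collection of sets of goods that is closed under taking supersets. A family $\mathcal A$ is *$(r,d)$-unavoidable on $S$* if, whenever $r$ pairwise disjoint subsets of $S$ cover all but at most $d$ goods of $S$, one of them belongs to $\mathcal A$. This condition becomes stronger as $d$ grows.

Given a family $\mathcal A_{gi}$ for each agent, a rotation is *acceptable* if $B_g^j\in\mathcal A_{gi}$ for all $g,i,j$.

**Lemma 1.** *The bundles with which an agent is EEF$c$ form a family that is $(n,c(n-1))$-unavoidable on $M$. If her valuation is subadditive, the same holds for PROP$c$.*

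*Proof.* Both collections are closed under supersets by monotonicity. Take $n$ disjoint sets that leave at most $c(n-1)$ goods uncovered.

For EEF$c$, give the agent her favorite set, and distribute the uncovered goods among the other $n-1$ sets, at most $c$ to each. The resulting allocation is EF$c$ for her.

For PROP$c$, complete the sets to a partition of $M$ by adding at most $c$ goods to each. By subadditivity, one of the completed sets is worth at least $u(M)/n$. ∎

**Equivariant topology.** Let $q=p^e$ be a prime power and $\Gamma=(\mathbb Z/p\mathbb Z)^e$. An element $\sigma\in\Gamma$ acts on tuples indexed by $\Gamma$ through $(\sigma w)_j=w_{j-\sigma}$. A map is *equivariant* if it commutes with the action. We use the following theorem.

**Proposition 2** (Özaydin [Öza87], Volovikov [Vol96]). *Let $N\ge1$ and $D=N(q-1)$. Let $\Gamma$ act simplicially on a finite $(D-1)$-connected simplicial complex $K$. For any continuous equivariant maps $\Phi_1,\dots,\Phi_N:K\to\mathbb R^\Gamma$, there is a point $x\in K$ at which each vector $\Phi_\nu(x)$ has all its coordinates equal.*

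The theorem is usually stated as the non-existence of an equivariant map from $K$ to the unit sphere of $W^N$, where $W=\{w\in\mathbb R^\Gamma:\sum_jw_j=0\}$. Subtracting coordinate means and normalizing gives the version above.

**Face paths.** Our complex $K$ will be the barycentric subdivision of the $D$-skeleton of a convex polytope on which $\Gamma$ acts linearly. It is $(D-1)$-connected because the polytope is contractible.

Each $x\in K$ is uniquely a convex combination, with positive weights $\lambda_0,\dots,\lambda_s$, of the barycenters of a chain of nonempty faces $F_0\subsetneq\dots\subsetneq F_s$ of dimension at most $D$. Its *face path* $\gamma_x$ is the step function on $[0,1)$ that stays at $F_0$ for time $\lambda_0$, then at $F_1$ for time $\lambda_1$, and so on. Each jump increases the dimension, so there are at most $D$ jumps. Moreover, $\gamma_{\sigma x}=\sigma\gamma_x$.

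For any vector-valued function $\varphi$ on the faces and any interval $J\subseteq[0,1)$, the map
$$x\longmapsto\int_J\varphi(\gamma_x(t))\,dt \tag{1}$$
is continuous. Indeed, on each closed simplex it depends continuously on the weights, and faces of weight zero contribute nothing.

**Labels.** A *partial partition* is a tuple $A=(A_j)_{j\in\Gamma}$ of pairwise disjoint sets, not all empty. No nonzero $\sigma$ fixes such a tuple. Hence every family $\mathcal A$ has an equivariant *label* function $\operatorname{lab}_{\mathcal A}$, from partial partitions to $\Gamma$, such that
$$A_{\operatorname{lab}_{\mathcal A}(A)}\in\mathcal A\quad\text{whenever some part of $A$ lies in }\mathcal A. \tag{2}$$
To construct it, choose a label satisfying (2) for one tuple $A$ in each orbit, and set $\operatorname{lab}_{\mathcal A}(\sigma A)=\operatorname{lab}_{\mathcal A}(A)+\sigma$.

Finally, we may always assume that the set of goods is large. Adding dummy goods that all families ignore preserves unavoidability, and they can be deleted at the end.

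## 3 Envy-Freeness for One Partner

One might hope to escape the lower bound of [Dup26] by asking for envy-freeness only for the first partner in each couple. This does not help, even for binary additive valuations.

**Theorem 3.** *For every $n\ge800$, there are $n$ couples with binary additive valuations such that any allocation that is EF$a$ for all first partners and PROP$b$ for all second partners has*
$$a+b\ \ge\ \frac{\sqrt{\lfloor n/800\rfloor}}{192}.$$

*Proof.* There are $s=\lfloor n/800\rfloor$ types of goods, with $\lfloor n/2\rfloor$ copies of each. Put $\theta=\lfloor n/2\rfloor/n\in[1/3,1/2]$, so that $|M|/n=\theta s$.

Let $Z$ be the set of vectors in $\mathbb Z_{\ge0}^s$ with coordinate sum $\lceil\theta s\rceil$. Then $|Z|<4^s$. For $z\in Z$, the vector $w=z-\theta\mathbf 1$ has nonnegative coordinate sum, and $\|w\|_2\ge\sqrt s/3$.

Choose $\chi_1,\dots,\chi_n\in\{-1,1\}^s$ independently and uniformly. The variable $Y=\langle\chi_g,w\rangle$ is symmetric, with $\mathbb EY^2=\|w\|_2^2$ and $\mathbb EY^4\le3\|w\|_2^4$. The Paley–Zygmund inequality gives
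$$\Pr[Y\ge\sqrt s/6]\ \ge\ \tfrac12\Pr\big[Y^2\ge\tfrac14\|w\|_2^2\big]\ \ge\ \tfrac3{32}.$$
By Hoeffding's inequality, the probability that fewer than $n/16$ couples satisfy $\langle\chi_g,w\rangle\ge\sqrt s/6$ is at most $e^{-n/512}<4^{-s}$. We can therefore fix the $\chi_g$ so that, for every $z\in Z$, at least $n/16$ couples satisfy this inequality.

Let $S_g$ be the set of goods whose type has sign $+1$ in $\chi_g$. Agent $(g,1)$ has value $1$ exactly for the goods in $S_g$, and agent $(g,2)$ exactly for the others. Given an allocation as in the statement, set
$$e_g=\max_h|B_h\cap S_g|-|S_g|/n\ \ge\ 0.$$
The two partners' guarantees say that
$$\max_h|B_h\cap S_g|\le|B_g\cap S_g|+a
\quad\text{and}\quad
|B_g\setminus S_g|\ge\frac{|M|-|S_g|}{n}-b.$$
Thus $e_g\le|B_g|-|M|/n+a+b$, and summing gives $\sum_ge_g\le n(a+b)$.

On the other hand, some bundle contains at least $\lceil\theta s\rceil$ goods. Choose exactly that many of them, and let $z\in Z$ count them by type. Then
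$$e_g\ \ge\sum_{\tau:\,\chi_{g\tau}=1}w_\tau\ =\ \frac{\sum_\tau w_\tau+\langle\chi_g,w\rangle}{2},$$
which is at least $\sqrt s/12$ for at least $n/16$ couples. Hence $\sum_ge_g\ge n\sqrt s/192$. ∎

For additive valuations, the order $\sqrt n$ is optimal by [MS22].

## 4 Proportionality and Epistemic Envy-Freeness

We now show that the dependence on $n$ disappears for our two relaxed notions.

**Theorem 4.** *Consider $n\ge2$ groups with monotone valuations. There is a rotation of $M$ in which every round is EEF$c_i$ for every agent $(g,i)$. If the valuations are subadditive, there is also a rotation in which every round is PROP$c_i$ for every agent $(g,i)$. This holds for each of the following choices:*

- *(a) $c_i=3i-1$, if $n$ is a prime power.*
- *(b) $c_i=6k+O(\sqrt{k\log k})$, if all groups have size at most $k$, where $k\ge2$.*
- *(c) $c_i=O_\varepsilon(i^{1+\varepsilon})$, for any fixed $\varepsilon>0$.*
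- *(d) $c_i=O(\sqrt{Pk\log(Pk)})$, if all groups have size at most $k$ and no prime factor of $n$ exceeds $P$.*

*The hidden constants are absolute, except that the one in (c) depends on $\varepsilon$.*

Choosing a round uniformly at random gives each group each good with probability exactly $1/n$. For subadditive valuations, this lottery is exactly proportional in expectation, because a group's $n$ bundles partition $M$.

By Lemma 1, it suffices to find an acceptable rotation whenever each $\mathcal A_{gi}$ is $(n,c_i(n-1))$-unavoidable. From here on, we work only with families.

### 4.1 A Prime-Power Number of Groups

Suppose there are $q$ groups and $N$ agents in total. The direct use of Proposition 2 is to find one partition whose $q$ parts satisfy everyone. This takes $N(q-1)$ equations and can leave as many goods fractional, about $N$ per bundle.

A rotation needs no more equations, since each agent only compares her own group's $q$ bundles. But it has $q^2$ bundles to absorb the rounding, so we can hope to lose only about $N/q$ goods per bundle.

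To achieve this, we must prevent losses from accumulating at one group. The obvious model for a fractional rotation gives each good a doubly stochastic matrix. However, a single edge of that polytope can change the good's round for all $q$ groups. We use the permutohedron instead, whose edges affect only two consecutive groups. We also give each agent her own time interval along a face path, which is a geometric version of the Alexander–Whitney formula for cup products.

**Theorem 5.** *Let $q$ be a prime power, and consider $q$ groups of arbitrary sizes. If each $\mathcal A_{gi}$ is $\big(q,(3i-1)(q-1)\big)$-unavoidable on $S$, then $S$ has an acceptable rotation.*

*Proof.* Let $N$ be the number of agents and $D=N(q-1)$. Assume $|S|>D$, and index the rounds by $\Gamma$.

**The polytope.** The permutohedron $\Pi\subset\mathbb R^\Gamma$ is the convex hull of the vectors whose coordinates are a permutation of $1,\dots,q$. A vertex $z$ of the product $\Pi^S$ describes a rotation: good $\alpha$ goes to group $z_{\alpha j}$ in round $j$. Let $\Gamma$ act on all factors simultaneously, and let $K$ be the barycentric subdivision of the $D$-skeleton of $\Pi^S$.

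The nonempty faces of $\Pi$ correspond to ordered partitions $(C_1,\dots,C_b)$ of $\Gamma$ into nonempty blocks. At the vertices of such a face, the coordinates in $C_1$ take the lowest $|C_1|$ values in any order, those in $C_2$ take the next $|C_2|$ values, and so on. This face has dimension $q-b$, and the faces containing it arise by merging consecutive blocks. A face of $\Pi^S$ is a product of one face of $\Pi$ per good.

**Views.** For a face $F$ of $\Pi^S$, define the *view* $V_g(F)$ of group $g$ by
$$V_g(F)_j=\{\alpha\in S:\ z_{\alpha j}=g\text{ at every vertex }z\text{ of }F\},\qquad j\in\Gamma.$$
These sets are disjoint, depend equivariantly on $F$, and shrink as $F$ grows. Call a good *open for $g$* if it lies in none of them. This happens exactly when, in that good's factor, the value $g$ is assigned to a block of size at least two.

At a vertex, no good is open. If $\dim F\le D<|S|$, some factor of $F$ is a vertex, so $V_g(F)$ is not entirely empty and is a partial partition.

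We will use the following locality property.

> **(L)** If $F\subset F'$ and $\dim F'=\dim F+1$, then at most two groups have different views at $F$ and $F'$. If there are two, they are consecutive. For each of them, exactly one more good is open at $F'$.

Indeed, $F'$ arises by merging two consecutive blocks for a single good. A group's view changes only if its block was a singleton and is one of these two.

**The equations.** List the agents by increasing $i$, breaking ties by increasing $g$. Give them disjoint nonempty open intervals $J_{gi}\subset[0,1)$, from left to right in this order. For $x\in K$, let $\Phi_{gi}(x)_j$ be the amount of time $t\in J_{gi}$ for which
$$\operatorname{lab}_{\mathcal A_{gi}}\big(V_g(\gamma_x(t))\big)=j.$$
Each $\Phi_{gi}$ is equivariant, and it is continuous because it has the form (1). By Proposition 2, there is a point $x$ at which every agent's label takes each of the $q$ values for equal, and hence positive, time within her interval. Fix this $x$.

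**Counting jumps.** During $J_{gi}$, the view of group $g$ takes at least $q$ different values. So this interval contains at least $q-1$ jumps of $\gamma_x$ that change the view of $g$. Over all agents, this accounts for at least $N(q-1)=D$ jumps.

But the dimension increases at every jump and stays between $0$ and $D$. The count is therefore tight, which has three consequences:

1. The path starts at a vertex $F_0$.
2. Every jump increases the dimension by exactly one.
3. Each $J_{gi}$ contains exactly $q-1$ jumps, all of which change the view of $g$. There are no other jumps.

By (L), a good can thus become open for group $g$ only during the interval of a member of group $g-1$, $g$ or $g+1$. Each jump opens at most one good for $g$.

Up to and including agent $(g,i)$, our list contains at most $i$ members of group $g-1$, exactly $i$ members of group $g$, and at most $i-1$ members of group $g+1$. Hence, throughout $J_{gi}$, at most $(3i-1)(q-1)$ goods are open for $g$.

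**The rotation.** Take the rotation $B_g^j=V_g(F_0)_j$ described by the vertex $F_0$. Fix an agent $(g,i)$ and a round $j$. At some face $F$ visited during $J_{gi}$, her label is $j$.

The view $V_g(F)$ covers all but at most $(3i-1)(q-1)$ goods, so one of its parts lies in $\mathcal A_{gi}$. By (2), $V_g(F)_j\in\mathcal A_{gi}$. Since $F_0\subseteq F$, we have $B_g^j\supseteq V_g(F)_j$, and so $B_g^j\in\mathcal A_{gi}$. ∎

Together with Lemma 1, this proves Theorem 4(a).

### 4.2 Any Number of Groups

For general $n$, we divide the goods among teams of groups and then recurse within each team. Using Theorem 5 at every level would cost agent $(g,i)$ up to $3i$ goods per prime factor of $n$.

To remove this dependence on $n$, we use a different tool for large teams. It finds a single partition that satisfies everyone, and its loss for the first $N_0$ agents is sublinear in $N_0$.

**Lemma 6.** *Let $q$ be a prime power and $N_0\ge q$ an integer. For $\nu=1,\dots,N$, let $\mathcal A_\nu$ be $(q,d_\nu)$-unavoidable on $S$, where*
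$$d_\nu=\begin{cases}4q\sqrt{N_0\ln N_0}&\text{if }\nu\le N_0,\\[2pt](\nu+1)(q-1)&\text{if }\nu>N_0.\end{cases}$$
*Then $S$ has a partition into $q$ parts, each of which lies in all $N$ families.*

The proof, given in Appendix A, treats the first $N_0$ families by randomized rounding and the others by labels along a face path.

Fix a bound $k\in\mathbb N\cup\{\infty\}$ on the group sizes. Call a sequence $(d_i)$ *sufficient for $r$* if any $r$ groups of size at most $k$ have an acceptable rotation of any set $S$ on which each $\mathcal A_{gi}$ is $(r,d_i)$-unavoidable. The zero sequence is sufficient for $r=1$.

**Lemma 7.** *Let $(d_i)$ be sufficient for $r$, and let $q$ be a prime power. Then $(qd_i+T_i)$ is sufficient for $qr$, for either of the following choices:*

- *(i) $T_i=3ri(q-1)$.*
- *(ii) $T_i=4q\sqrt{qrI\ln(qrI)}+\mathbf 1[i>I]\,q^2ri$, where $I\ge1$ is any integer.*

*Proof.* Consider $qr$ groups, with each $\mathcal A_{gi}$ being $(qr,qd_i+T_i)$-unavoidable on $S$. Define
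$$\mathcal A'_{gi}=\{S'\subseteq S:\ \mathcal A_{gi}\text{ is }(r,d_i)\text{-unavoidable on }S'\}.$$
This collection is closed under supersets. If $S'\subseteq S''$, then disjoint sets that cover all but $d_i$ goods of $S''$ also cover all but $d_i$ goods of $S'$, and we can intersect them with $S'$.

Moreover, $\mathcal A'_{gi}$ is $(q,T_i)$-unavoidable on $S$. Otherwise, $q$ disjoint sets outside $\mathcal A'_{gi}$ would cover all but at most $T_i$ goods. Each of them would contain $r$ disjoint sets outside $\mathcal A_{gi}$ that cover all but at most $d_i$ of its goods. These $qr$ sets would miss at most $qd_i+T_i$ goods of $S$, a contradiction.

Divide the groups into $q$ teams of $r$ groups each. We first find a rotation of $S$ among the teams that is acceptable for the families $\mathcal A'_{gi}$.

For choice (i), regard each team as one group and order its members by increasing $i$. Agent $(g,i)$ has position at most $ri$, so Theorem 5 applies.

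For choice (ii), order all agents by increasing $i$ and set $N_0=qrI$. Agent $(g,i)$ has some position $\nu\le qri$. If $\nu\le N_0$, the first term of $T_i$ meets the requirement of Lemma 6. If $\nu>N_0$, then $i>I$ and
$$(\nu+1)(q-1)\le(qri+1)(q-1)\le q^2ri,$$
so the second term does. Lemma 6 gives $q$ parts that everyone accepts. Shifting them cyclically among the teams gives a rotation.

In either case, let $S_\tau^j$ be the bundle of team $\tau$ in round $j$. It lies in $\mathcal A'_{gi}$ for every agent of the team. Since $(d_i)$ is sufficient for $r$, this bundle has an acceptable rotation $(B_g^{j,j'})_{g,j'}$ among the team's groups.

Use the $qr$ pairs $(j,j')$ as rounds. In each round, the bundles partition $S$. For a fixed group $g$ in team $\tau$, the bundles $B_g^{j,j'}$ partition $S_\tau^j$ as $j'$ varies, and the sets $S_\tau^j$ partition $S$ as $j$ varies. This is the required rotation. ∎

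*Proof of Theorem 4(b)–(d).* Write $n=p_1\cdots p_L$ with primes $p_1\ge\dots\ge p_L$. Let $r_\ell=p_1\cdots p_{\ell-1}$, with $r_1=1$. Then
$$r_{\ell+1}\ge2r_\ell\qquad\text{and}\qquad r_\ell\ge p_\ell^{\,\ell-1}. \tag{3}$$
Starting from the zero sequence, apply Lemma 7 with $(q,r)=(p_\ell,r_\ell)$ for $\ell=1,\dots,L$. If level $\ell$ uses the numbers $T_{\ell,i}$, the resulting sequence is
$$d_i=n\sum_{\ell=1}^L\frac{T_{\ell,i}}{p_\ell r_\ell}.$$
Call $\frac n{n-1}\cdot\frac{T_{\ell,i}}{p_\ell r_\ell}$ the *cost* of level $\ell$. By Lemma 1, we may take $c_i$ to be the total cost, rounded up.

A level that uses choice (i) costs $3i\,(1-1/q)\frac n{n-1}\le3i$, because $q\le n$. A level that uses choice (ii) costs at most
$$8\sqrt{\frac{qI\ln(qrI)}{r}}\ +\ \mathbf 1[i>I]\cdot2qi. \tag{4}$$

**(b)** Use choice (i) at levels $\ell\le2$, at a total cost of at most $6k$. At later levels, use choice (ii) with $I=k$. There $q\le\sqrt r$ by (3), and the second term of (4) vanishes. So each later level costs at most $8r^{-1/4}\sqrt{k\ln(r^2k)}$. Since $r$ at least doubles from one level to the next, these costs sum to $O(\sqrt{k\log k})$.

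**(c)** Fix an integer $b\ge2$ with $3/b\le\varepsilon$. Use choice (i) at levels $\ell\le b$, at a total cost of at most $3bi$. At later levels, use choice (ii) with $I=\lfloor r^{1/3}\rfloor$. There $q\le r^{1/b}\le\sqrt r$.

The first term of (4) is at most $8r^{-1/12}\sqrt{2\ln r}$, and these terms sum to $O(1)$. The second term is at most $2ir^{1/b}$ and vanishes unless $r<i^3$. As $r$ at least doubles at each level, the second terms sum to $O_b(i^{1+3/b})$.

**(d)** Use choice (ii) with $I=k$ at every level. Each level costs at most $8\sqrt{Pk\ln(Prk)/r}$, and these costs sum to $O(\sqrt{Pk\log(Pk)})$. ∎

Since the proof uses only unavoidability, different agents may ask for different guarantees. Subadditive agents can also have both guarantees in the same rotation: list each agent twice, which replaces $i$ by $2i$ and $k$ by $2k$.

## 5 Conclusion

Members of small groups can be treated fairly up to a number of goods that does not depend on how many groups there are. This holds for proportionality under subadditive valuations and for epistemic envy-freeness under all monotone valuations. It fails for ordinary envy-freeness, even when one partner in each couple asks only for proportionality.

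Several questions remain. We do not settle the conjecture of [GY26] that additive couples always have a PROP1 allocation. For general $n$, a gap remains between our $O(k)$ bound and the $\Omega(\sqrt k)$ lower bound. Finally, the additive algorithm of [GY26] runs in polynomial time and guarantees fractional Pareto optimality, and our argument provides neither.

## Appendix A: Proof of Lemma 6

By adding copies of $\mathcal A_1$ if necessary, assume $N\ge N_0$. Let $D=(N+1)(q-1)$, and assume $|S|>D$.

**Measuring slack.** For $\nu\le N_0$, define
$$f_\nu(B)=\min\{|X|:\ B\setminus X\notin\mathcal A_\nu\}.$$
If $\mathcal A_\nu$ contains every set, put $f_\nu\equiv d_\nu+1$ instead. Adding or removing one good changes $f_\nu$ by at most one, and $f_\nu(B)>0$ implies $B\in\mathcal A_\nu$. Every partition $(R_j)_{j\in\Gamma}$ of $S$ satisfies
$$\sum_{j\in\Gamma}f_\nu(R_j)>d_\nu, \tag{5}$$
since otherwise deleting at most $d_\nu$ goods would make all parts unacceptable.

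**The polytope.** Let $\Delta\subset\mathbb R^\Gamma$ be the probability simplex. The vertices of $\Delta^S$ are the partitions of $S$ indexed by $\Gamma$. Let $K$ be the barycentric subdivision of the $D$-skeleton of $\Delta^S$.

For a face $F$, let $V(F)_j$ be the set of goods that lie in part $j$ at every vertex of $F$. These sets cover all but at most $\dim F$ goods. They therefore form a partial partition whenever $\dim F\le D$.

**The equations.** Choose disjoint nonempty open intervals $J_0,J_{N_0+1},\dots,J_N\subset[0,1)$, from left to right. For $x\in K$, let $y=y(x)\in\Delta^S$ be the average over $t\in J_0$ of the barycenter of $\gamma_x(t)$. By (1), $y$ depends continuously on $x$, and it is equivariant. It lies in the last face $F^*$ that $\gamma_x$ visits during $J_0$.

Let $(R_j)_{j\in\Gamma}$ be the random partition that independently puts each good $\alpha$ in part $j$ with probability $y_{\alpha j}$. Define $N+1$ continuous equivariant maps by
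$$
\begin{aligned}
\Phi_0(x)_j&=\textstyle\sum_{\alpha\in S}y_{\alpha j}(1-y_{\alpha j}),\\
\Phi_\nu(x)_j&=\mathbb E f_\nu(R_j)&&(1\le\nu\le N_0),\\
\Phi_\nu(x)_j&=\textstyle\int_{J_\nu}\mathbf 1\big[\operatorname{lab}_{\mathcal A_\nu}(V(\gamma_x(t)))=j\big]\,dt&&(N_0<\nu\le N).
\end{aligned}
$$
By Proposition 2, we can fix a point $x$ at which each of these vectors has equal coordinates.

Each interval $J_\nu$ with $\nu>N_0$ sees all $q$ labels, so it contains at least $q-1$ jumps. Counting the jumps still to come, every face visited during $J_\nu$ has dimension at most
$$D-(N-\nu)(q-1)=(\nu+1)(q-1).$$
For the same reason, $\dim F^*\le(N_0+1)(q-1)$.

**Families with $\nu>N_0$.** Fix $j$, and choose a face $F$ visited during $J_\nu$ at which the label is $j$. Since $\dim F\le d_\nu$, unavoidability and (2) give $V(F)_j\in\mathcal A_\nu$. Every possible outcome of the random partition is a vertex of $F^*\subseteq F$. So $R_j\supseteq V(F)_j$, and $R_j\in\mathcal A_\nu$ with probability one.

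**Families with $\nu\le N_0$.** By (5) and the equality of the coordinates of $\Phi_\nu(x)$,
$$\mu:=\mathbb E f_\nu(R_j)>d_\nu/q=4\sqrt{N_0\ln N_0}.$$
At most $\dim F^*$ goods are fractional in $y$, and each contributes at most one to $\sum_j\Phi_0(x)_j$. Since the coordinates of $\Phi_0(x)$ are equal,
$$\sum_\alpha y_{\alpha j}(1-y_{\alpha j})\le N_0+1\le2N_0.$$

Reveal the independent indicators $\mathbf 1[\alpha\in R_j]$ one at a time. The increment of the Doob martingale of $f_\nu(R_j)$ at good $\alpha$ has the form
$$\xi_\alpha\big(\mathbf 1[\alpha\in R_j]-y_{\alpha j}\big),$$
where $|\xi_\alpha|\le1$ and $\xi_\alpha$ depends only on the earlier indicators. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain, for $0\le\theta\le1$,
$$\mathbb E\,e^{\theta(\mu-f_\nu(R_j))}\ \le\ \exp\Big(\theta^2\sum_\alpha y_{\alpha j}(1-y_{\alpha j})\Big)\ \le\ e^{2\theta^2N_0}.$$
With $\theta=\sqrt{(\ln N_0)/N_0}$, Markov's inequality gives
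$$\Pr[f_\nu(R_j)=0]\ \le\ e^{-\theta\mu+2\theta^2N_0}\ <\ N_0^{-2}.$$

There are $qN_0\le N_0^2$ pairs $(\nu,j)$ with $\nu\le N_0$. By a union bound, some outcome has $f_\nu(R_j)>0$ for all of them. Every part of this partition lies in all $N$ families. ∎
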